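# Metalearning Intersections of Two Halfspaces Requires Many Samples Per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A metalearner sees small datasets from many related tasks and looks for a representation on which new tasks are easy. Aliakbarpour, Bairaktari, Brown, Smith, Srebro and Ullman showed that if every task is a halfspace over a shared linear map $\mathbb R^d\to\mathbb R^k$, then $k+2$ samples per task suffice for any error $\varepsilon$. For a general class $\mathcal F$ of specialized classifiers they use $O(\mathrm{VC}(\mathcal F)\ln(1/\varepsilon)/\varepsilon)$ samples per task, which is enough to solve each task once the representation is known.

We show that this general bound becomes nearly optimal as soon as the halfspace is replaced by an *intersection of two halfspaces*. In the realizable case, when $k\ge\mathrm{polylog}(1/\varepsilon)$ and $d\ge 2k^2$, the minimum number of samples per task is $k/\varepsilon$ up to a factor $\mathrm{polylog}(1/\varepsilon)$. For each large fixed $k$ and small $\varepsilon$, it is at least $(1/\varepsilon)^{1-k^{-\Omega(1)}}$.

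These lower bounds hold for any number of tasks, because our hard metadistributions generate identically distributed data. They also hold for learners that may output a linear representation of width up to $d/(2k)$, even when that width is nearly exponential in $k$.

## 1 Introduction

In metalearning, a task is a distribution over labeled examples, and tasks are drawn from an unknown metadistribution. The tasks are related through a representation $h\in\mathcal H$: each task $P$ is labeled by $f_P\circ h$ for some specialized classifier $f_P\in\mathcal F$. The learner receives $n$ samples from each of $t$ tasks. It must output a representation on which a new task has, on average, a classifier with error at most $\varepsilon$.

Aliakbarpour et al. [ABB+24] discovered that $n$ need not grow as $\varepsilon$ shrinks. For linear maps $\mathbb R^d\to\mathbb R^k$ followed by halfspaces, $n=k+2$ suffices, and additional accuracy can be paid for entirely with additional tasks. Their proof uses Kirchberger's theorem, by which every non-separable dataset has a non-separable subset of size at most $k+2$. For classes without such small *non-realizability certificates*, they give the bound $n=O(\mathrm{VC}(\mathcal F)\ln(1/\varepsilon)/\varepsilon)$.

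The absence of small certificates does not by itself give a lower bound. A learner with unlimited tasks knows the distribution of an $n$-sample dataset, so it knows the mean of every degree-$n$ polynomial in the task. It can therefore do much more than check whether datasets are realizable. This leads to our question:

> *Can a linear representation still be learned from very few samples per task when the specialized classifier is slightly richer than a halfspace?*

We give a negative answer for intersections of two halfspaces. For this class, each training task must be almost large enough to be solved on top of the correct representation.

### 1.1 Our Results and Techniques

Let $\mathcal H_{d,k}$ be the linear maps $\mathbb R^d\to\mathbb R^k$, and let $\mathcal F^\wedge_k$ be the intersections of two halfspaces in $\mathbb R^k$. Let $n^*(d,k,\varepsilon)$ be the least $n$ for which finitely many tasks suffice to properly metalearn $(\mathcal H_{d,k},\mathcal F_k^\wedge)$ in the realizable case, with error $\varepsilon$ and success probability $2/3$.

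**Theorem 1.1 (see Section 5).** *There is an absolute constant $C$ such that, for $d\ge2k^2$:*

1. *If $\varepsilon$ is below an absolute constant and $k\ge\ln^C(1/\varepsilon)$, then*
$$\frac{k}{\varepsilon\ln^{2C}(1/\varepsilon)}\le n^*(d,k,\varepsilon)\le O\!\left(\frac{k\ln(1/\varepsilon)}{\varepsilon}\right).$$
2. *For each fixed $k\ge2^C$ and all sufficiently small $\varepsilon$, we have $n^*(d,k,\varepsilon)\ge(1/\varepsilon)^{1-k^{-1/C}}$.*

The upper bound follows from [ABB+24]. The lower bounds are our contribution. We have not optimized $C$, but a short argument shows that $n^*=\Omega(\varepsilon^{-1/2})$ already for $k=3$ (Corollary 3.4).

**Wider representations do not help.** One might hope to avoid the lower bound by outputting more than $k$ features. Our main theorem covers such learners.

**Theorem 1.2 (Informal version of Theorem 5.1).** *Fix $0<\eta\le1/2$. For large $k$ and small $\varepsilon$, a learner needs $\Omega_\eta(k/\varepsilon^{1-\eta})$ samples per task even if it may output a linear representation of width*
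$$\min\left\{d/(2k),\ (1/\varepsilon)^{\Omega_\eta(k)}\right\}.$$

The proof has three parts.

**Two halfspaces express discrete choices.** Two negative examples can forbid a linear function of a weight vector from lying in an interval. Thus a task can encode the problem of finding a point that avoids a collection of slabs. In Section 3 we place one solvable instance and many unsolvable ones in separate blocks of coordinates. Random rescaling of the blocks makes linear combinations across blocks useless, so the learner has to identify the solvable block.

**Hiding solvability exactly.** Each slab needs probability about $\varepsilon$ to matter. We therefore want about $1/\varepsilon$ slabs, such that nearly that many can be inspected without revealing anything. Section 4 builds such a system recursively. Each level stores a randomized encoding of the previous level in a Bloom filter. A level multiplies the dimension by a constant, and it shrinks by a constant factor the logarithm of the ratio between the number of slabs and the number that can be safely inspected.

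**Gaining the factor $k$.** Section 5 connects many copies of this system by sparse parity constraints. To learn anything, a dataset must then inspect a constant fraction of the copies thoroughly.

**What remains open.** We do not determine the logarithmic factors or the exact exponent for fixed $k$. Our bounds concern linear representations evaluated with intersections of two halfspaces. They do not cover the general improper learners of [ABB+24], which output an arbitrary specialization algorithm. Our distributions also have very small margins.

### 1.2 Related Work

The shared-representation model goes back to Baxter [Bax00], and we use the formulation of [ABB+24]. The closest earlier lower bound is by Alon, Hanneke, Moran and Shalit [AHMS24]. For finite families of hypothesis classes, they show that the worst consistent learner has limiting error of order at least $1/n$, for infinitely many $n$, unless a version of the dual Helly number [BHMZ20] is finite. That result does not constrain other learners. To our knowledge, no earlier lower bound on samples per task for realizable linear representations grows with $1/\varepsilon$ and holds for all proper learners with unlimited tasks.

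**Other statistical lower bounds.** Rates for estimating a shared subspace under distributional assumptions appear in [TJJ21, CCK26]. Blais, Ferreira Pinto and Harms [BFH21] prove distribution-free testing lower bounds for several geometric classes. Testing lower bounds allow a small distinguishing advantage, which a metalearner can amplify over many tasks. We need the advantage to be zero.

**Intersections of halfspaces.** Blum and Rivest [BR92] encoded combinatorial constraints in two halfspaces to prove NP-hardness. Our gadget is in that spirit, although our conclusion is information-theoretic.

**Approximate degree.** Distributions that agree on all small sets of coordinates are dual to polynomial approximation [BIVW16]. Large certificates need not force equally large degree, as Sherstov's approximation of surjectivity shows [She18]. Our recursion follows the hardness amplification strategy of Bun and Thaler [BT17], which alternates composition and compression. Sherstov [She22] developed this strategy to obtain constant-width DNF formulas on $N$ variables with approximate degree $N^{1-\eta}$, including a one-sided version.

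That theorem does not suffice here as a black box. Every slab used to *describe* a formula consumes probability mass, so we need a description of nearly linear size. We also need dimension polynomial in $1/\eta$. We give a self-contained construction with both properties.

**Other ingredients.** Lemma 2.3 is a variant of the dual polynomials for OR in [Špa08, BKT18]. We use Bloom's encoding of sets [Blo70], and our locks are a perfectly hiding, geometric analogue of the locking schemes of [KPT97]. The use of sparse parities follows [Gal63, BOT02].

## 2 Preliminaries

### 2.1 Notation and Model

Write $[N]=\{0,\dots,N-1\}$. A classifier in $\mathcal F^\wedge_k$ outputs $+1$ if two affine functions on $\mathbb R^k$ are both nonnegative, and $-1$ otherwise. For a metadistribution $\mathfrak Q$ and $h\in\mathcal H_{d,K}$, define
$$\text{rep-err}(\mathfrak Q,h)=\mathbb E_{P\sim\mathfrak Q}\ \inf_{f\in\mathcal F^\wedge_K}\ \Pr_{(\mathbf x,y)\sim P}[f(h(\mathbf x))\ne y].$$
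We call $\mathfrak Q$ *realizable* if some $h\in\mathcal H_{d,k}$ has $\text{rep-err}(\mathfrak Q,h)=0$.

**Definition 2.1 (Metalearning at width $K$).** An algorithm *$(\varepsilon,\delta)$-metalearns at width $K$* with $t$ tasks and $n$ samples per task if the following holds for every realizable $\mathfrak Q$. Given $n$ i.i.d. samples from each of $t$ i.i.d. tasks from $\mathfrak Q$, it outputs $\hat h\in\mathcal H_{d,K}$ with $\text{rep-err}(\mathfrak Q,\hat h)\le\varepsilon$ with probability at least $1-\delta$.

We say that $n$ samples per task are *insufficient for error $\varepsilon$ at width $K$* if no such algorithm exists for any $t$ and any $\delta<1/2$.

The case $K=k$ is proper metalearning.

### 2.2 Background

The next three statements follow from known techniques. Appendix A contains their proofs.

**Proposition 2.2 (from [ABB+24]).** *For $\varepsilon\le1/2$, one can $(\varepsilon,1/3)$-metalearn at width $k$ with $O(k\ln(1/\varepsilon)/\varepsilon)$ samples per task and $\mathrm{poly}(d,k,1/\varepsilon)$ tasks.*

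**Lemma 2.3 (Hidden counts).** *There is a constant $C_0\ge1$ such that, for all integers $M,r\ge2$, there are distributions $\Lambda_0,\Lambda_1$ on $\{0,\dots,Mr^2\}$ with these properties:*

1. *$\Lambda_1(0)=0$ and $\Lambda_0(0)\ge1-C_0/M$.*
2. *Both means are at most $C_0$, and the first $r$ moments agree.*
3. *For $0\le q\le1/(6Mr)$, we have $\left|\mathbb E_{\tau\sim\Lambda_0}(1-q)^\tau-\mathbb E_{\tau\sim\Lambda_1}(1-q)^\tau\right|\le e^{-r}$.*

**Lemma 2.4 (Sparse parities).** *Let $\beta=10^{-5}$. For every $m\ge1$ there are vectors $\mathbf g_1,\dots,\mathbf g_m\in\mathbb F_2^{\lfloor m/2\rfloor}$, each with at most three ones, such that any fewer than $\beta m$ of them are linearly independent. Moreover, some $\mathbf c^*\in\mathbb F_2^m$ has Hamming distance more than $m/10$ from the code*
$$\mathcal C=\{(\mathbf g_1\cdot\boldsymbol\chi,\dots,\mathbf g_m\cdot\boldsymbol\chi):\boldsymbol\chi\in\mathbb F_2^{\lfloor m/2\rfloor}\}.$$

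## 3 From Slabs to Metalearning

A *slab* in $\mathbb R^s$ is a triple $(\mathbf v,a,b)$ with $\mathbf v\in\mathbb R^s$ and $-\infty\le a<b\le\infty$. It *contains* $\mathbf u$ if $a<\mathbf v\cdot\mathbf u<b$. Otherwise $\mathbf u$ *avoids* it. The *null slab* $(\mathbf 0,1,2)$ contains no point. For a finite set $I\subset\mathbb R$, the constraint $\mathbf v\cdot\mathbf u\in I$ is equivalent to avoiding $|I|+1$ slabs.

For a finitely supported distribution $G$ over slabs, let
$$\mathrm{val}(G)=\min_{\mathbf u\in\mathbb R^s}\Pr_{\sigma\sim G}[\sigma\text{ contains }\mathbf u].$$

**Definition 3.1 (Hard pair).** An *$(n,\gamma,p)$-hard pair* in $\mathbb R^s$, where $0<\gamma\le1$, consists of two finitely supported distributions $\mathfrak G_{\rm yes},\mathfrak G_{\rm no}$ over such distributions $G$, satisfying:

1. Under $\mathfrak G_{\rm yes}$, we always have $\mathrm{val}(G)=0$.
2. Under $\mathfrak G_{\rm no}$, we have $\mathrm{val}(G)\ge\gamma$ with probability at least $1-p$.
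3. If we draw $G$ and then $n$ i.i.d. slabs from $G$, the slabs have the same joint distribution in both cases.

**Theorem 3.2.** *Suppose there is an $(n,\gamma,p)$-hard pair in $\mathbb R^s$. If $k\ge s+2$, $4Kp\le1$, $d\ge2K(s+2)$ and $\varepsilon\le\gamma/200$, then $n$ samples per task are insufficient for error $\varepsilon$ at width $K$.*

### 3.1 A Single Block

The hard pair involves finitely many slabs and finitely many distributions $G$. Choose $A>0$ so that each $G$ of value zero has a point $\mathbf u$ with $\|\mathbf u\|_1<A$ avoiding all its slabs.

Choose $A'>0$ larger than the absolute value of every finite endpoint, and larger than $|\mathbf v\cdot\mathbf u|$ for every slab and every $\mathbf u$ in the box $\|\mathbf u\|_\infty\le2A$. Replace infinite endpoints by $\pm A'$. This does not change which points of the box a slab contains.

There is a $\zeta>0$, smaller than every $(b-a)/2$, such that for every $G$ and every $\mathbf u$ in the box,
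$$\Pr_{(\mathbf v,a,b)\sim G}[a+2\zeta<\mathbf v\cdot\mathbf u<b-2\zeta]\ge\mathrm{val}(G).\tag{1}$$
Here $\mathrm{val}(G)$ refers to the original slabs. To see this, note that the slabs containing a given $\mathbf u$ are open and finite in number. They still contain a neighborhood of $\mathbf u$ after slight shrinking, and finitely many such neighborhoods cover the box.

Put $\kappa=\zeta/A'<1$. Define a distribution $P_G$ on $\mathbb R^{s+2}\times\{\pm1\}$ as follows. Draw $(\mathbf v,a,b)\sim G$, a uniform $\mathbf r\in\{\pm1\}^s$ and a uniform label $y$. Set $a'=a+\zeta$ and $b'=b-\zeta$. Then choose $\mathbf z$ uniformly from the row for $y$:

| Label | Possible feature vectors $\mathbf z$ |
|---|---|
| $+1$ | $(1,0,\mathbf 0),\quad(0,1,\mathbf 0),\quad(A,A,\mathbf r)$ |
| $-1$ | $(-\kappa,1,\mathbf 0),\quad(1,-\kappa,\mathbf 0),\quad(-a',b',\mathbf v),\quad(b',-a',-\mathbf v)$ |

Call a nonzero vector $\mathbf w=(\rho_1,\rho_2,\mathbf u)$ *admissible* if $\rho_1,\rho_2\ge0$ and $\|\mathbf u\|_\infty\le A(\rho_1+\rho_2)$. In that case $\rho_1+\rho_2>0$.

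**Lemma 3.3.** *The distribution $P_G$ has the following properties.*

1. *If $\mathrm{val}(G)=0$, an intersection of two halfspaces through the origin has zero error.*
2. *If $\mathbf w\ne\mathbf 0$ is not admissible, then $\Pr[\mathbf w\cdot\mathbf z<0\mid y=+1]\ge1/12$.*
3. *If $\mathbf w$ is admissible, then $\Pr[\mathbf w\cdot\mathbf z>0\mid y=-1]\ge1/2$.*
4. *If $\mathbf w,\mathbf w'$ are admissible, then $\Pr[\mathbf w\cdot\mathbf z>0\text{ and }\mathbf w'\cdot\mathbf z>0\mid y=-1]\ge\mathrm{val}(G)/4$.*

*Proof.* (1) Let $\mathbf u$ avoid all slabs, with $\|\mathbf u\|_1<A$. Use the normals $(1,0,\mathbf u)$ and $(0,1,-\mathbf u)$. Both are nonnegative on all positive examples. On each of the first two negative examples, one of them takes the value $-\kappa$. On each of the last two, their values are $\mathbf v\cdot\mathbf u-a'$ and $b'-\mathbf v\cdot\mathbf u$. One of these is negative, since $\mathbf v\cdot\mathbf u\notin(a,b)$.

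(2) If $\rho_1<0$ or $\rho_2<0$, use the first or second positive example. Otherwise $\|\mathbf u\|_\infty>A(\rho_1+\rho_2)$, and we use the third. The largest coordinate of $\mathbf u$ contributes $-\|\mathbf u\|_\infty$ to $\mathbf r\cdot\mathbf u$ with probability $1/2$. Independently, the remaining sum is nonpositive with probability at least $1/2$.

(3) The first two negative examples sum to $(1-\kappa)(1,1,\mathbf 0)$, and the last two sum to $(b'-a')(1,1,\mathbf 0)$. An admissible vector is positive on both sums, and hence on at least one example from each pair.

(4) If both vectors are positive on $(-\kappa,1,\mathbf 0)$, the probability is at least $1/4$. Otherwise one of them, say $\mathbf w$, has $\rho_2\le\kappa\rho_1$. Rescale it so that $\rho_1=1$. Then $\|\mathbf u\|_\infty\le2A$. For every slab counted in (1), the values of $\mathbf w$ on the last two negative examples both exceed $\zeta-\kappa A'=0$. By the proof of (3), $\mathbf w'$ is positive on at least one of these two examples. ∎

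### 3.2 Many Blocks

*Proof of Theorem 3.2.* For each $i^*\in\{1,\dots,2K\}$ we define a metadistribution $\mathfrak Q_{i^*}$. To draw a task, independently draw $G_{i^*}\sim\mathfrak G_{\rm yes}$ and $G_i\sim\mathfrak G_{\rm no}$ for each $i\ne i^*$.

To draw an example from this task, choose a uniform label $y$. Independently for each $i$, draw $\mathbf z_i$ from $P_{G_i}$ conditioned on $y$, and draw $\xi_i$ uniformly from $[0,\Xi]$. The number $\Xi$ is chosen below. The feature vector is
$$\mathbf x=(e^{\xi_1}\mathbf z_1,\dots,e^{\xi_{2K}}\mathbf z_{2K}).$$
Any remaining coordinates of $\mathbb R^d$ are zero, and we ignore them.

By Lemma 3.3(1), projection onto block $i^*$ shows that $\mathfrak Q_{i^*}$ is realizable. A dataset of size $n$ is a fixed function of $n$ slabs from each block and independent randomness. Its distribution therefore does not depend on $i^*$.

We will show that every $h\in\mathcal H_{d,K}$ has error greater than $\varepsilon$ for at least $K$ values of $i^*$. This proves the theorem: for uniform $i^*$, the learner's output is independent of $i^*$, so it fails with probability at least $1/2$.

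*Step 1: each halfspace uses one block.* To handle offsets, add a block $0$ with $\mathbf z_0=1\in\mathbb R$ and $\xi_0=0$. Call a weight on this block admissible if it is positive. Parts 2 and 3 of Lemma 3.3 then hold for block $0$ as well.

Call a task *typical* if $\mathrm{val}(G_i)\ge\gamma$ for all $i\ne i^*$. This has probability at least $1-2Kp\ge1/2$. Fix a typical task, a unit vector $\mathbf w$ on a block $i\ne i^*$, and a unit vector $\mathbf w'$ on any block $j$. Say that the pair *errs with margin $\omega$* if either

- $y=+1$ and $\min\{\mathbf w\cdot\mathbf z_i,\mathbf w'\cdot\mathbf z_j\}<-\omega$, or
- $y=-1$ and $\min\{\mathbf w\cdot\mathbf z_i,\mathbf w'\cdot\mathbf z_j\}>\omega$.

For $\omega=0$, this has probability at least $\gamma/24$. Indeed, if either vector is inadmissible, Lemma 3.3(2) gives $1/24$. If both are admissible and $i=j\ge1$, part 4 gives $\gamma/8$. In the remaining cases $\mathbf z_i$ and $\mathbf z_j$ are independent given $y$, and part 3 gives $1/8$.

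The inequalities are strict, the unit spheres are compact, and there are finitely many tasks and vectors $\mathbf z_i$. As in (1), the same bound therefore holds for a single $\omega>0$, uniformly over all these choices. This $\omega$ does not depend on $\Xi$.

*Step 2: arbitrary halfspaces.* Write an affine function of $\mathbf x$ as $\sum_{i=0}^{2K}e^{\xi_i}\mathbf w_i\cdot\mathbf z_i$. We may assume it is nonzero, since the zero function defines the same classifier as the constant $1$. Its *leader* is the index maximizing $e^{\xi_i}\|\mathbf w_i\|_2$, which is almost surely unique.

Let $F>1$ exceed $2K\|\mathbf z_i\|_2/\omega$ for all possible $\mathbf z_i$. Call the leader *clear* if its value of $e^{\xi_i}\|\mathbf w_i\|_2$ is more than $F$ times every other value. Two given nonzero values are within a factor $F$ with probability at most $2\ln F/\Xi$. So for large $\Xi$, every affine function has a clear leader with probability at least $23/24$. We also require $\Xi\ge6\ln(2K)$.

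Consider two affine functions and condition on the $\xi_i$. Suppose both leaders are clear and the first is not $i^*$. Whenever the normalized leading blocks err with margin $\omega$, the intersection of the two full halfspaces errs too, because the other blocks cannot change the relevant signs. Its error on a typical task is thus at least
$$\frac\gamma{24}\left(1-\frac1{12}-\Pr[\text{the first leader is }i^*]\right).\tag{2}$$

*Step 3: a representation serves few blocks.* Say that $h$ *serves* block $i\ge1$ if some affine function of $h(\mathbf x)$ has leader $i$ with probability greater than $2/3$. Such a function satisfies $\|\mathbf w_i\|_2>2K\|\mathbf w_j\|_2$ for every other $j\ge1$. Otherwise that probability would be at most
$$\Pr[\xi_j-\xi_i\le\ln(2K)]\le\tfrac12+\ln(2K)/\Xi\le\tfrac23.$$

Pick one such function for each served block $i$, scaled so that $\|\mathbf w_i\|_2=1$. Their linear parts are linearly independent: in a nontrivial combination, the block with the largest coefficient in absolute value cannot cancel. These linear parts lie in the row space of $h$, so $h$ serves at most $K$ blocks.

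If $h$ does not serve $i^*$, then (2) is at least $\gamma/96$ for every classifier over $h$ and every typical task. Hence $\text{rep-err}(\mathfrak Q_{i^*},h)\ge\gamma/192>\varepsilon$. ∎

### 3.3 Warm Up: Three Dimensions

**Corollary 3.4.** *There is a constant $c>0$ such that, for $k\ge3$, $d\ge6K$ and $n\ge1$, $n$ samples per task are insufficient for error $c/(Kn^2)$ at width $K$.*

*Proof.* Apply Lemma 2.3 with $M=\lceil4KC_0\rceil$ and $r=n+1$, and let $N=Mr^2$. Draw $\tau$ from $\Lambda_1$ in the yes case and from $\Lambda_0$ in the no case. Let $X\subseteq[N]$ be a uniform set of size $\tau$.

Let $G$ be uniform on a list of $2N+1$ slabs in $\mathbb R$. The first $N+1$ express $u\in[N]$. For each $i\in[N]$, the list has one more entry: the null slab if $i\in X$, and $(1,i-1,i+1)$ otherwise. The points avoiding all slabs are exactly the elements of $X$.

For $|S|\le n$, the probability of $S\subseteq X$ given $\tau$ is a polynomial of degree at most $n$ in $\tau$. Its expectation is the same in both cases. By inclusion–exclusion, any $n$ list entries have the same distribution in both cases. We have an $(n,\frac1{2N+1},\frac1{4K})$-hard pair, and Theorem 3.2 applies. ∎

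The warm-up withstands about $\sqrt N$ inspections of a list of length about $N$. The next section raises this to nearly $N$.

## 4 Locks Made of Slabs

**Definition 4.1 (Lock).** An *$(s,R,D,p)$-lock* consists of a list of $R$ slabs in $\mathbb R^s$ and two distributions $\mu_0,\mu_1$ over sets $Y$ of *active* indices in the list. We say that $Y$ *opens to* $c\in\{0,1\}$ if some point with first coordinate $c$ avoids every active slab. We require:

1. **Completeness.** $Y\sim\mu_c$ always opens to $c$.
2. **Binding.** $Y\sim\mu_c$ opens to $1-c$ with probability at most $p$.
3. **Hiding.** If $|S|<D$, then $Y\cap S$ has the same distribution under $\mu_0$ and $\mu_1$.

**Theorem 4.2.** *There is a constant $C_1$ such that, whenever $D\ge C_1$ and $C_1\frac{\ln\ln D}{\ln D}\le\eta\le\frac12$, there is an $(s,R,D,p)$-lock with*
$$s\le\eta^{-C_1},\qquad R\le D^{1+\eta},\qquad p\le D^{-1/C_1}.$$

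We first define a randomized encoding. Lemma 4.3 shows that it is binding, and Lemma 4.4 modifies it slightly so that it is exactly hiding.

### 4.1 The Encoding

**Parameters.** Let $\theta=9/10$, and let $L$ be the least integer with $\theta^L\le\eta/12$. Then $L=O(\ln(1/\eta))$ and $\theta^L\ge\eta/14$. Define $Z$ by $Z^{3(1+\theta+\dots+\theta^{L-1})}=D$, so that $D^{1/30}\le Z\le D^{1/3}$. For $0\le\ell\le L$, set
$$M_\ell=\lceil Z^{\theta^\ell}\rceil,\qquad D_\ell=\prod_{j<\ell}M_j^3,\qquad N_\ell=D_\ell M_\ell^8,\qquad T_\ell=M_\ell^{10}.$$
Thus $D_0=1$, and
$$D\le D_L\le8^LD,\qquad D^{\eta/420}\le M_L\le2D^{\eta/36}.\tag{3}$$

Let $V=22^LN_L$, so that $\ln V=O(\ln D)$. For large $C_1$, every $M_\ell$ is at least $\ln^2D$. We may therefore assume that each $M_\ell$ exceeds $100\ln V$ and any given absolute constant. In particular, $M_{\ell+1}\ge(M_\ell/2)^{\theta}\ge M_\ell^{7/8}$, which gives
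$$\frac{D_{\ell+1}}{N_{\ell+1}}\le M_\ell^{-7},\qquad N_{\ell+1}\ge M_\ell^2N_\ell,\qquad N_{\ell+1}T_{\ell+1}\ge N_\ell T_\ell.\tag{4}$$
Since $D_1,\dots,D_L$ are distinct integers of size at least $M_0^3$, we also have $\sum_{\ell=1}^Le^{-D_\ell}\le1/M_0$.

**Positions and keys.** Take the complete $22$-ary tree of height $L$. A *position at level $\ell$* is a pair $(\alpha,i)$, where $\alpha$ is a node of depth $\ell$ and $i\in[N_\ell]$. Let $U_\ell$ be the set of these positions. Then $|U_\ell|\le V$, and we identify $U_0$ with $[N_0]$.

Each child $\alpha'$ of a node $\alpha$ of depth $\ell$ has a table $\pi_{\alpha'}:[N_\ell]\times[T_\ell]\to[N_{\ell+1}]$, chosen in Lemma 4.3. For $j\in[T_\ell]$, the $j$-th *key* of $(\alpha,i)$ is the set of $22$ positions
$$\{(\alpha',\pi_{\alpha'}(i,j)):\alpha'\text{ is a child of }\alpha\}.$$
Keys are counted with multiplicity.

**Encoding and decoding.** At level $\ell<L$, take $\Lambda_0,\Lambda_1$ from Lemma 2.3 with $M=M_\ell$ and $r=M_\ell^4$. Given $X\subseteq U_\ell$, each position $v\in U_\ell$ independently draws a count $\tau_v$. It uses $\Lambda_1$ if $v\in X$ and $\Lambda_0$ otherwise. It then draws $\tau_v$ of its keys uniformly with replacement. Let $\mathrm{Enc}(X)\subseteq U_{\ell+1}$ be the union of all keys drawn.

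For $X'\subseteq U_{\ell+1}$, let $\mathrm{Dec}(X')$ be the set of positions in $U_\ell$ that have a key contained in $X'$. The map $\mathrm{Dec}$ is monotone. Since $\Lambda_1(0)=0$, we always have $X\subseteq\mathrm{Dec}(\mathrm{Enc}(X))$. We write $\mathrm{Enc}^\ell$ and $\mathrm{Dec}^\ell$ for $\ell$ successive applications.

### 4.2 Choosing the Tables

A set $S\subseteq U_{\ell+1}$ *exposes* $v\in U_\ell$ if it meets more than $M_\ell^4$ keys of $v$.

**Lemma 4.3.** *There are tables with both of the following properties.*

1. *For each $\ell<L$, every $S\subseteq U_{\ell+1}$ with $|S|<D_{\ell+1}$ exposes fewer than $D_\ell/2$ positions.*
2. *For each $c\in\{0,1\}$, we have $\Pr[1-c\in\mathrm{Dec}^L(\mathrm{Enc}^L(\{c\}))]\le12C_0/M_0$.*

*Proof.* Choose all table entries independently and uniformly. When considering level $\ell$, write $M=M_\ell$.

*Property 1.* Fix $S$. By (4), each key meets $S$ with probability at most $|S|/N_{\ell+1}\le M^{-7}$, independently of other keys. Thus positions are exposed independently, each with probability at most
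$$\binom{M^{10}}{M^4}M^{-7M^4}\le(e/M)^{M^4}\le e^{-M^4}.$$
Take a union bound over $S$ and over sets of $\lceil D_\ell/2\rceil$ positions. Since $D_{\ell+1}=M^3D_\ell$, the failure probability at level $\ell$ is at most
$$V^{D_{\ell+1}+D_\ell}e^{-M^4D_\ell/2}\le(V^2e^{-M/2})^{D_{\ell+1}}\le e^{-D_{\ell+1}}.$$
The total over all levels is at most $1/M_0<1/2$.

*Property 2.* Encoding and decoding act separately on disjoint subtrees. Consider a node $\alpha$ of depth $\ell$, a set $X$ of its positions, and one of its positions $v\notin X$. Encode $X$ down to the leaves below $\alpha$, and decode back. Let $p_\ell$ be the maximum, over $X$ and $v$, of the probability that the result contains $v$. This probability includes the random tables. Clearly $p_L=0$.

For $\ell<L$, the event $\tau_v>0$ has probability at most $C_0/M$. The other positions of $\alpha$ draw at most $C_0N_\ell$ keys in expectation. By Markov's inequality and (4), they draw more than $N_{\ell+1}/M$ keys with probability at most $C_0/M$.

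Suppose neither event occurs, and condition on the draws and table entries of those other positions. This fixes the encoded set at each child of $\alpha$, and each such set has density at most $1/M$. The keys of $v$ are still uniform and independent. Each of the $22$ positions in a given key is therefore decoded with probability at most $1/M+p_{\ell+1}$. These $22$ events are independent, since they involve disjoint subtrees. A union bound over the keys gives
$$p_\ell\le\frac{2C_0}M+M^{10}\left(\frac1M+p_{\ell+1}\right)^{22}.$$

If $p_{\ell+1}\le3C_0/M_{\ell+1}$, the quantity in parentheses is at most $M^{-1/2}$, because $M_{\ell+1}\ge M^{7/8}$ and $M$ is large. It follows that $p_\ell\le3C_0/M$. By induction, $p_0\le3C_0/M_0$.

The sum of the two probabilities in property 2 thus has expectation at most $6C_0/M_0$ over the tables. By Markov's inequality, property 2 fails with probability at most $1/2$. Some choice of tables therefore has both properties. ∎

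### 4.3 Exact Hiding

Fix the tables from Lemma 4.3.

**Lemma 4.4.** *For each $0\le\ell\le L$, there are distributions $\mu_0^\ell,\mu_1^\ell$ over subsets of $U_\ell$ such that:*

1. *$X\sim\mu_c^\ell$ always satisfies $c\in\mathrm{Dec}^\ell(X)$.*
2. *If $|S|<D_\ell$, then $X\cap S$ has the same distribution under $\mu_0^\ell$ and $\mu_1^\ell$.*
3. *The total variation distance from $\mu_c^\ell$ to the law of $\mathrm{Enc}^\ell(\{c\})$ is at most $\sum_{j=1}^\ell e^{-D_j}$.*

*Proof.* For $\ell=0$, use the point masses at $\{0\}$ and $\{1\}$. Suppose the claim holds at level $\ell$. Write $M=M_\ell$ and $D'=D_{\ell+1}$, and let $\nu_c$ be the law of $\mathrm{Enc}(X)$ for $X\sim\mu_c^\ell$. For $S\subseteq U_{\ell+1}$ with $|S|<D'$, define
$$\Delta(S)=\Pr_{X'\sim\nu_0}[X'\cap S=\emptyset]-\Pr_{X'\sim\nu_1}[X'\cap S=\emptyset].$$

*The discrepancies are small.* Fix $S$. Let $q_v$ be the fraction of keys of $v$ that meet $S$, and put $\phi_v(b)=\mathbb E_{\tau\sim\Lambda_b}(1-q_v)^\tau\in[0,1]$. Let $x_v$ indicate $v\in X$, and let $E$ be the set of positions exposed by $S$. Then $|E|<D_\ell/2$.

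For $v\notin E$ we have $q_v\le M^{-6}$. Lemma 2.3 shows that $\delta_v=\phi_v(1)-\phi_v(0)$ satisfies $|\delta_v|\le e^{-M^4}$. By independence,
$$\Pr[\mathrm{Enc}(X)\cap S=\emptyset\mid X]=\prod_v\phi_v(x_v)=\sum_{J\subseteq U_\ell\setminus E}\ \prod_{v\in J}\delta_vx_v\prod_{v\in E}\phi_v(x_v)\prod_{v\notin E\cup J}\phi_v(0).$$
A term with $|J|\le D_\ell/2$ depends on fewer than $D_\ell$ coordinates, so it has the same mean under $\mu_0^\ell$ and $\mu_1^\ell$. For any other term, the two means differ by at most $e^{-M^4|J|}$. Hence
$$|\Delta(S)|\le\sum_{j>D_\ell/2}(Ve^{-M^4})^j\le2e^{-M^4D_\ell/4}=2e^{-MD'/4}.$$

*The discrepancies can be cancelled.* Define a signed measure $\Gamma$ supported on the sets $U_{\ell+1}\setminus I$ with $|I|<D'$ by
$$\Gamma(U_{\ell+1}\setminus I)=\sum_{S\supseteq I,\ |S|<D'}(-1)^{|S\setminus I|}\Delta(S).$$
By Möbius inversion, $\Gamma$ gives mass $\Delta(S)$ to the event $X'\cap S=\emptyset$ whenever $|S|<D'$. Its total mass is $\Delta(\emptyset)=0$. Its positive and negative parts $\Gamma^+,\Gamma^-$ therefore have a common mass $\lambda$, with
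$$\lambda\le\sum_{|S|<D'}2^{|S|}|\Delta(S)|\le(2V)^{D'}\cdot2e^{-MD'/4}\le e^{-D'}.$$

Set
$$\mu_0^{\ell+1}=\frac{\nu_0+\Gamma^-}{1+\lambda},\qquad\mu_1^{\ell+1}=\frac{\nu_1+\Gamma^+}{1+\lambda}.$$
These distributions give equal probability to $X'\cap S=\emptyset$ whenever $|S|<D'$. Inclusion–exclusion gives property 2. Each is within total variation distance $\lambda$ of the corresponding $\nu_c$. Encoding cannot increase total variation distance, so property 3 follows.

Property 1 holds on the support of $\nu_c$ because $X\subseteq\mathrm{Dec}(\mathrm{Enc}(X))$. Now consider a set $X'$ in the support of $\Gamma$. It omits fewer than $D_{\ell+1}$ positions. Every position omitted by $\mathrm{Dec}(X')$ is exposed by the complement of $X'$, so $\mathrm{Dec}(X')$ omits fewer than $D_\ell$ positions. Repeating this argument, $\mathrm{Dec}^{\ell+1}(X')$ omits fewer than $D_0=1$ positions. It therefore contains both $0$ and $1$. ∎

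### 4.4 Writing the Decoder with Slabs

*Proof of Theorem 4.2.* Introduce a real variable $u_\alpha$ for each node and a real variable $j_\alpha$ for each internal node. The first coordinate is $u_{\rm root}$. Let $W$ be an integer larger than every $N_\ell$ and $T_\ell$.

For each node $\alpha$ of depth $\ell$, require $u_\alpha\in[N_\ell]$. If $\alpha$ is internal, also require $j_\alpha\in[T_\ell]$ and, for each child $\alpha'$,
$$u_\alpha+Wj_\alpha+W^2u_{\alpha'}\in\{i+Wj+W^2\pi_{\alpha'}(i,j):i\in[N_\ell],\ j\in[T_\ell]\}.$$
By uniqueness of base-$W$ expansions, this says that $u_{\alpha'}=\pi_{\alpha'}(u_\alpha,j_\alpha)$. The slabs expressing all these constraints are always active.

For each leaf position $(\alpha,i)$, add the slab $i-1<u_\alpha<i+1$. To sample from $\mu_c$, draw $X\sim\mu_c^L$ and make this slab active exactly when $(\alpha,i)\notin X$.

A point avoiding the active slabs selects a position at every node and a key at every internal node. The selections at the children form the key selected at their parent, and all selected leaf positions lie in $X$. So the lock opens to $c$ exactly when $c\in\mathrm{Dec}^L(X)$.

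Completeness and hiding follow from Lemma 4.4 and $D_L\ge D$. Lemmas 4.3 and 4.4 bound the probability of a wrong opening by $13C_0/M_0\le D^{-1/C_1}$.

There are $O(22^L)=\eta^{-O(1)}$ variables. By (3) and (4), the number of slabs is at most
$$O(22^L)\,N_LT_L=O(22^L)\,D_LM_L^{18}\le\eta^{-O(1)}D^{1+\eta/2}.$$
The implicit constants do not depend on $C_1$. Since $D^{\eta/2}\ge(\ln D)^{C_1/2}\ge\eta^{-C_1/2}$, this is at most $D^{1+\eta}$ for large $C_1$. ∎

## 5 Bounds for Intersections of Two Halfspaces over Linear Representations

**Theorem 5.1 (Complete statement of Theorem 1.2).** *There is an absolute constant $C$ with the following property. Suppose*
$$0<\varepsilon\le\frac1C,\qquad C\,\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\le\eta\le\frac12,\qquad k\ge\eta^{-C}.$$
*Let $1\le K\le k\,(1/\varepsilon)^{\eta^Ck}$ and $d\ge2kK$. If*
$$n\le\frac{\eta^Ck}{\varepsilon^{1-\eta}},$$
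*then $n$ samples per task are insufficient for error $\varepsilon$ at width $K$.*

We first combine $m$ locks into a hard pair. The number of samples it withstands grows linearly in $m$, while the bound on its value does not depend on $m$.

**Lemma 5.2.** *Suppose an $(s,R,D,p)$-lock exists. For every $m\ge1$ and $n<\beta mD$, there is an $\left(n,\frac1{20(R+16)},2^mp^{m/20}\right)$-hard pair in dimension at most $2ms$.*

*Proof.* Take $\mathbf g_1,\dots,\mathbf g_m$, $\mathcal C$ and $\mathbf c^*$ from Lemma 2.4. Use $m$ copies of the lock on disjoint variables, together with $\lfloor m/2\rfloor$ shared real variables $\chi_j$. Let $u_i$ be the first variable of copy $i$. Add to that copy the constraints
$$u_i\in\{0,1\},\qquad\chi_j\in\{0,1\}\text{ for }j\in\mathrm{supp}(\mathbf g_i),\qquad u_i+\sum_{j\in\mathrm{supp}(\mathbf g_i)}\chi_j\in\{0,2,4\}.$$
These take at most $16$ slabs, which are always active. Pad with null slabs so that each copy has exactly $R+16$.

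Draw $\mathbf c$ uniformly from $\mathcal C$ in the yes case, and from $\mathbf c^*+\mathcal C$ in the no case. Independently for each $i$, draw the active set of copy $i$ from $\mu_{c_i}$. Replace inactive slabs by the null slab, and let $G$ be uniform on the resulting list of $m(R+16)$ entries.

*Yes case.* Set $\boldsymbol\chi$ to a message that encodes to $\mathbf c$, and open each copy $i$ to $c_i$. This point avoids every slab.

*No case.* Except with probability $2^mp^{m/20}$, fewer than $m/20$ copies open to the wrong bit. Assume this, and consider any point. Replace its non-Boolean coordinates $\chi_j$ by zero to obtain a message, and let $\mathbf c'$ be the codeword of that message.

If the point avoids all slabs of copy $i$, then $u_i=c_i'$, so that copy opens to $c_i'$. But $\mathbf c'$ and $\mathbf c$ differ in more than $m/10$ places. The point therefore lies in a slab from each of at least $m/20$ copies, and $\mathrm{val}(G)\ge1/(20(R+16))$.

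*Indistinguishability.* Condition on the $n$ sampled list indices. Fewer than $\beta m$ copies receive at least $D$ of them. The bits $c_i$ of those copies are jointly uniform in both cases, because their vectors $\mathbf g_i$ are linearly independent. By hiding, the distribution of the entries seen in any other copy does not depend on its bit. The copies are independent given $\mathbf c$, so the two joint distributions agree. ∎

*Proof of Theorem 5.1.* Take $C$ sufficiently large in terms of $C_1$. Let $D=\varepsilon^{-(1-\eta)}$, so $\varepsilon^{-1/2}\le D\le\varepsilon^{-1}$. Theorem 4.2, applied with $\eta/2$, gives a lock with
$$s\le\eta^{-2C_1},\qquad R\le\varepsilon^{-(1-\eta/2)},\qquad p\le\varepsilon^{1/(2C_1)}.$$
Let $m=\lfloor k/(4s)\rfloor$. Since $k\ge\eta^{-C}\ge4s$, we have $m\ge k/(8s)$. Thus $n\le\eta^CkD<\beta mD$, and Lemma 5.2 gives a hard pair. We check the conditions of Theorem 3.2.

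*Dimension.* We have $2ms+2\le k$ and $d\ge2kK$.

*Error.* Since $\varepsilon^{-\eta/2}\ge\ln^{C/2}(1/\varepsilon)$ and $\varepsilon\le1/C$, we have $4000(R+16)\le1/\varepsilon$. This is the condition $\varepsilon\le\gamma/200$.

*Width.* Put $c=1/(100C_1)$. For small $\varepsilon$ we have $2p^{1/20}\le\varepsilon^{2c}$, so it suffices to show $4K\le\varepsilon^{-2cm}$. Because $1/\eta\le\ln(1/\varepsilon)$, we have $32s\le\varepsilon^{-c}$. The inequality $mx\le x^m$ for $x\ge2$ then gives
$$4k\le32sm\le\varepsilon^{-cm}.$$
Also $\eta^Ck\le cm$. Hence $4K\le4k\,\varepsilon^{-\eta^Ck}\le\varepsilon^{-2cm}$, as required. ∎

*Proof of Theorem 1.1.* The upper bound is Proposition 2.2. For the lower bounds, apply Theorem 5.1 with $K=k$. For part 1, take $\eta=C\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)$. Then $\varepsilon^\eta=\ln^{-C}(1/\varepsilon)$ and $\eta^C\ge\ln^{-C}(1/\varepsilon)$. For part 2, take $\eta=k^{-1/C}$. ∎

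## A Proofs from Section 2

### A.1 Proof of Proposition 2.2

Let $\mathcal R_{n,\mathcal F,\mathcal H}$ be the class of predicates, indexed by $h\in\mathcal H$, that say whether an $n$-sample dataset is realizable by $\mathcal F\circ h$. We use two results of [ABB+24].

- Proper realizable $(\varepsilon,\delta)$-metalearning is possible with
$$n=O\!\left(\frac{\mathrm{VC}(\mathcal F)\ln(1/\varepsilon)}\varepsilon\right),\qquad t=O\!\left(\frac{\mathrm{VC}(\mathcal R_{n,\mathcal F,\mathcal H})\ln(1/\varepsilon)+\ln(1/\delta)}\varepsilon\right).$$
- For single halfspaces over $\mathcal H_{d,k}$ and $n\ge k+2$, the predicate class has VC dimension at most $v=O(dkn)$.

We have $\mathrm{VC}(\mathcal F_k^\wedge)=O(k)$ [BEHW89]. A dataset is realizable by an intersection of two halfspaces exactly when its negative examples split into two groups, each separable from the positive examples. Its predicate is thus determined by single-halfspace predicates on at most $2^n$ nonempty subsets, which we pad to size $n$ by repetition. If $m\ge v$ datasets are shattered, the Sauer–Shelah lemma gives $2^m\le(e2^nm/v)^v$. Hence $m=O(vn)$, and the first result applies. ∎

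### A.2 Proof of Lemma 2.3

Use the $r+2$ distinct interpolation nodes $\mathcal N=\{1,2M\}\cup\{Mj^2:1\le j\le r\}$. The Lagrange weights for evaluation at zero are
$$\lambda_x=\prod_{y\in\mathcal N\setminus\{x\}}\frac y{y-x}.$$
They satisfy $\sum_x\lambda_xf(x)=f(0)$ for every polynomial $f$ of degree at most $r+1$. In particular, they sum to one.

Direct multiplication gives
$$\prod_{1\le i\le r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le2.$$
Therefore
$$|\lambda_{Mj^2}|\le\frac1{Mj^2-1}\cdot\frac2{|j^2-2|}\cdot2\le\frac{16}{Mj^4}.$$
Also
$$|\lambda_{2M}|=\frac1{2M-1}\prod_{j=1}^r\frac{j^2}{|j^2-2|}=O(1/M),$$
because the infinite product converges. It follows that
$$\sum_{x\ne1}|\lambda_x|=O(1/M),\qquad\lambda_1=1+O(1/M),\qquad\sum_xx|\lambda_x|=O(1).$$

Let $\lambda^+,\lambda^-$ be the positive and negative parts of $\lambda$, and let $\rho=O(1/M)$ be the mass of $\lambda^-$. Writing $\delta_0$ for the point mass at zero, define
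$$\Lambda_1=\frac{\lambda^+}{1+\rho},\qquad\Lambda_0=\frac{\delta_0+\lambda^-}{1+\rho}.$$
Properties 1 and 2 follow.

For property 3, put $a=-\ln(1-q)\le2q$ and $f(x)=e^{-ax}$. On $[0,\infty)$ we have $|f^{(r+2)}|\le a^{r+2}$. The interpolation remainder formula gives
$$\Big|f(0)-\sum_x\lambda_xf(x)\Big|\le\frac{a^{r+2}}{(r+2)!}\prod_{x\in\mathcal N}x=\frac{2a^{r+2}M^{r+1}(r!)^2}{(r+2)!}\le(aMr)^r\le3^{-r}.\qquad∎$$

### A.3 Proof of Lemma 2.4

For $m=1$, take the empty vector and $\mathbf c^*=1$. For $m\ge2$, let $m'=\lfloor m/2\rfloor\ge m/3$. Choose each $\mathbf g_i$ independently as the sum of three independent uniform standard basis vectors of $\mathbb F_2^{m'}$.

If $j$ given vectors sum to zero, their $3j$ random indices can be matched in equal pairs. This has probability at most $(3j/m')^{3j/2}$. The probability of a dependence among fewer than $\beta m$ vectors is therefore at most
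$$\sum_{1\le j<\beta m}\left(\frac{em}j\right)^j\left(\frac{9j}m\right)^{3j/2}\le\sum_{j\ge1}(27e\sqrt\beta)^j<1.$$

Finally, $|\mathcal C|\le2^{m/2}$, and a Hamming ball of radius $m/10$ contains at most $2^{0.47m}$ points. The balls around the codewords cannot cover $\mathbb F_2^m$, so $\mathbf c^*$ exists. ∎
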